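# Distributed Hardcore Sampler with Square-Root Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Hayes and Yin simulate a Metropolis chain exactly on a network by resolving updates before the neighboring spins are known. For the hardcore model with fugacity $\lambda$ and maximum degree $\Delta$, they obtain a linear speedup when $\lambda=O(1/\Delta)$. At constant fugacity, however, their bound is $O(\Delta)$ rounds per unit of continuous time, the same as for an algorithm that waits for its neighbors.

We show that, up to a logarithmic factor, their algorithm needs only $1+\sqrt{\lambda\Delta}/(1+\lambda)$ rounds per unit of time. This holds at every fugacity, on every graph, and from every initial independent set. We also show that no distributed algorithm can improve this coefficient, even with unbounded messages and constant error, when $\Delta^{-1+\epsilon}\le\lambda\le\Delta^{1-\epsilon}$. At constant fugacity the optimal overhead is therefore $\widetilde\Theta(\sqrt\Delta)$. For $\lambda\ge\Delta^{1+\epsilon}$ the linear speedup returns.

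## 1 Introduction

The hardcore model is a basic example of a graphical model with hard constraints. Let $G=(V,E)$ have $n\ge2$ nodes and maximum degree at most $\Delta$. Given a *fugacity* $\lambda>0$, the model gives each independent set $I$ probability proportional to $\lambda^{|I|}$. Put $p=\lambda/(1+\lambda)$. The continuous-time Metropolis chain $(Y_t)_{t\ge0}$ for this distribution is as follows.

> **Algorithm 1: hardcore Metropolis chain**
>
> Start from an independent set $Y_0\in\{0,1\}^V$. Each node has an independent rate-1 Poisson clock. When the clock of $v$ rings:
> - with probability $p$, the update is an *insertion*: it proposes $Y(v)=1$ and is accepted if and only if no neighbor of $v$ is occupied;
> - otherwise it is a *deletion*: it proposes $Y(v)=0$ and is always accepted.

Time $T$ corresponds to $\mathrm{Pois}(nT)$ sequential steps. A distributed algorithm that produces $Y_T$ in $aT+\operatorname{polylog}n$ rounds thus has speedup about $n/a$. We call $a$ its *overhead*.

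Waiting for all earlier adjacent updates gives overhead $O(\Delta)$. Feng, Hayes and Yin [4] instead *resolve updates in advance*: a node decides as soon as its partial information determines the outcome. Their running time is $O((1+C)T+\log n)$, where $C$ is a Lipschitz constant of the Metropolis filters. For Algorithm 1,
$$C=p\Delta .$$
Liu and Yin [8] treat general single-site dynamics in terms of a norm of the Dobrushin matrix, which here is again $p\Delta$ in the worst case. For matchings in a graph with $m$ edges, Miao and Yin [9] give a work-efficient parallel simulation. Its overhead is a minimum of several terms, among them $p\Delta$ and $m^{1/3}$.

In these bounds the dependence on the degree is linear. The chain is nevertheless ergodic at every fugacity, and it is used far above $1/\Delta$, for example to sample matchings. Does resolving updates in advance still help there, and could another algorithm do better?

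### 1.1 Our results

The answer is governed by
$$\sigma\triangleq\sqrt{p(1-p)\Delta}=\frac{\sqrt{\lambda\Delta}}{1+\lambda}.$$
This is the geometric mean of the insertion rate in a neighborhood and the deletion rate at one node.

**Theorem 1.1 (main theorem).** *For every $G$, $\lambda$, $T\ge0$ and initial independent set $Y_0$, the fully-asynchronous algorithm of [4] outputs $Y_T$, and with high probability it terminates within*
$$O\Big(\big((1+\sigma)T+\log n\big)\log(2+C)\Big)$$
*time units. More generally, for every $\theta\in(0,\frac12]$ it terminates with high probability within*
$$O\Big(\theta^{-1}\big(T+\sigma(1+C)^{\theta/2}\,T+\log n\big)\Big)$$
*time units. The hidden constants are absolute.*

The algorithm is unchanged, and $\theta$ appears only in the analysis. The choice $\theta=\frac12$ already implies the bound $O((1+C)T+\log n)$.

The next two theorems show that $\sigma$ is the right coefficient. In both, $c>0$ is a sufficiently small absolute constant, $\Delta\ge2$, and
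$$\frac1{c\Delta}\le\lambda\le\frac{c\Delta}{\ln^2\Delta}.\tag{1}$$

**Theorem 1.2 (all algorithms).** *Assume (1) and $T\le c(1+\lambda)$. Suppose a LOCAL algorithm outputs a configuration within total variation distance $1/3$ of $Y_T$, for every initial independent set on every graph with degree at most $\Delta$ and at most $\Delta^3$ nodes. Then it uses at least $c\sigma T-4$ rounds.*

Take $\Delta^{-1+\epsilon}\le\lambda\le\Delta^{1-\epsilon}$ and $T=c(1+\lambda)$. The lower bound is then polynomial in $n$, so no algorithm runs in $o(\sigma)T+\operatorname{polylog}n$ rounds.

**Theorem 1.3 (long runs).** *Assume (1) and $T\le\exp(c\sqrt{\Delta/\lambda})$. On the line graph of $K_{\lfloor\Delta/2\rfloor}$, with a suitable $Y_0$ and unit message delays, the algorithm of [4] takes at least $c\sigma T-4$ time units with probability at least $0.9$.*

Here are three cases of Theorem 1.1.

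- **Constant fugacity.** The overhead is $O(\sqrt\Delta\log\Delta)$. This includes the chain on matchings, with the line graph as the network.
- **Large fugacity.** If $\lambda\ge\Delta^{1+\epsilon}$ with $\epsilon\le\frac12$, then $\theta=\epsilon$ gives $O((T+\log n)/\epsilon)$ time units. The speedup is linear although $C\approx\Delta$.
- **No deletions.** The proof also covers $p=1$, where $\sigma=0$. Started from the empty set and run for time $3\ln n$, the chain builds the random greedy maximal independent set with high probability. We recover the $O(\log n)$ round bound of Fischer and Noever [6], which sharpened that of Blelloch, Fineman and Shun [1].

**Remark 1.1.** A factor $\log(2+C)$ remains between the upper and lower bounds. Also, for $T\gg1+\lambda$ we prove the lower bound $\Omega(\sigma T)$ only for the algorithm of [4].

## 2 Model of Asynchrony

We use the message-passing model of [4]. The nodes of $G$ are processors and its edges are reliable FIFO channels. An adversary chooses the message delays, each at most one *time unit*. Local computation is instantaneous. Node $v$ receives $\lambda$, $T$ and $Y_0(v)$, and must output $Y_T(v)$.

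Theorem 1.2 concerns the LOCAL model, in which rounds are synchronous and messages are unbounded. Nodes may have identifiers and know $n$ and $\Delta$. An exact asynchronous algorithm, run with unit delays and stopped at its high-probability time bound, is a LOCAL algorithm with small error. So the lower bound applies to it as well.

## 3 Technique Overview: *Look One Step Ahead*

The analysis in [4] takes a union bound over dependency chains, charging each link its worst-case probability. We instead give each node a *level* that controls how long an insertion there would wait, and we follow an exponential moment of the levels.

The difficulty is that one deletion can free $\Delta$ nodes at once, and levels then spread among them at rate $p\Delta$. Such a burst limits itself. Suppose an insertion at $x$ would pass a high level to $y$, from where it could spread to many nodes $u$. Then an insertion at one of those nodes, if it came first, would typically cut $x$ off from $y$.

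A cancellation of this kind is known for the greedy process without deletions. It drives the supermartingale that Dalirrooyfard, Makarychev and Mitrović [3] use to reprove the query bound of Yoshida, Yamamoto and Ito [11]. It also appears in the two-step estimates of [6, 10]. Our new ingredient is to weight each node by a small *concave* power of the number of neighbors that can change it. Concavity leaves enough slack to pay for the growth of the levels, and the small power limits the effect of a deletion.

This gives two potentials that feed each other at rates about $p\Delta$ and $1-p$. Together they grow at about the geometric mean $\sigma$ of these rates.

For Theorem 1.2 we build a chain of NOT gates inside the hardcore dynamics. The gates are powered by the deletion of the initially occupied nodes, and each switches in time $O(1/\sigma)$.

## 4 Distributed Simulation of the Hardcore Chain

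We recall the algorithm of [4], specialized to Algorithm 1. In **Phase I**, each node generates the times and proposals of its updates in $[0,T]$. It sends these and its initial state to its neighbors, and it enters **Phase II** once it has received theirs.

For a time $t$ and a neighbor $u$, node $v$ maintains a set $\mathcal S_t(u)\subseteq\{0,1\}$. Among the updates of $u$ before $t$, take the last one whose outcome $v$ has received. The set consists of the state of $u$ after that update (or $Y_0(u)$ if there is none), together with the proposals of all subsequent updates of $u$ before $t$. It always contains the true state of $u$ just before $t$.

> **Algorithm 2: Phase II at node $v$**
>
> Resolve the updates of $v$ in order, sending each outcome to all neighbors.
> - Accept a deletion at once.
> - For an insertion at time $t$, wait until one of the following holds. If $\mathcal S_t(u)=\{0\}$ for all neighbors $u$, accept. If $\mathcal S_t(u)=\{1\}$ for some neighbor $u$, reject.

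**Proposition 4.1 ([4, Section 5]).** *Almost surely, the algorithm resolves every update as the chain does, and so outputs $Y_T$. With high probability, all nodes enter Phase II within $O(T+\log n)$ time units, using messages of $O(\log(n+T))$ bits.*

Let $R(e)$ be the moment at which update $e$ is resolved, counted from the moment the last node enters Phase II. Put $R(e)=0$ if it is resolved before then. "Earlier" always refers to the time of the chain, and an empty maximum is $0$.

**Proposition 4.2.** *Let $e$ be an insertion at $v$. Let $\rho$ and $\rho'$ be the maxima of $R$ over the earlier insertions at $v$ and at the neighbors of $v$, respectively.*

1. *$R(e)\le\max\{\rho,\rho'+1\}$.*
2. *Suppose a neighbor $u$ is occupied at the time of $e$, and let $b$ be the insertion that last changed $u$ from $0$ to $1$. Then $R(e)\le\max\{\rho,R(b)+1\}$, where $R(b)=0$ if $u$ has been occupied from the start.*

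*Proof.* A deletion is resolved as soon as the preceding updates at its node are. Hence $v$ reaches $e$ by moment $\rho$, and the outcomes of all earlier neighboring updates arrive by moment $\rho'+1$. For the second part, $u$ has no deletion between $b$ and $e$, so its set is $\{1\}$ once the outcome of $b$ arrives. ∎

## 5 Analysis of the Algorithm

Fix $\theta\in(0,\frac12]$ and put
$$z=(4/3)^\theta,\qquad \kappa=1+\sigma(1+C)^{\theta/2}.$$

**Theorem 5.1 (main theorem, revisited).** *With probability at least $1-\varepsilon$, under every scheduler, all updates $e$ satisfy*
$$R(e)\le\frac8\theta\Big(4\kappa T+\ln\frac{2n^3}{\varepsilon}\Big)+2 .$$

Together with Proposition 4.1, this gives the second bound of Theorem 1.1. The first follows by taking $\theta=1/\ln(\mathrm e^2+C)$.

The proof uses an auxiliary process that does not depend on the scheduler. A vacant node is *blocked* if it has an occupied neighbor, and *free* otherwise. Thus the *status* of a node is occupied, blocked or free.

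**Definition 5.1 (heights and levels).** Each node has an integer *height* $h(v)$, initially $1-Y_0(v)$. A vacant node $x$ has *level*
$$\ell(x)=\begin{cases}h(x)&\text{if $x$ is free},\\ \min\{h(u):u\text{ is an occupied neighbor of }x\}&\text{if $x$ is blocked}.\end{cases}$$
Heights change only by the following rules.

- **(H1)** At an insertion at a vacant node $x$, accepted or not, each vacant neighbor $y$ sets $h(y)\gets\max\{h(y),\ell(x)+1\}$. Here $\ell(x)$ is the level before the update.
- **(H2)** At a deletion, each node that becomes free increases its height by $1$.

Heights never decrease, and the height of a node is constant while it is occupied. By (H1) and the initial values, $h(v)\ge h(u)+1$ whenever $v$ is adjacent to an occupied node $u$. In particular,
$$\ell(v)+1\le h(v)\quad\text{for every blocked }v.\tag{2}$$

Let $H$ be the largest height at time $T$.

**Lemma 5.2.** *Every update $e$ satisfies $R(e)\le2H+2$.*

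**Lemma 5.3.** *$\mathbb E[z^H]\le2n^3\mathrm e^{4\kappa T}$.*

Since $\ln z\ge\theta/4$, Theorem 5.1 follows from these lemmas and Markov's inequality. We prove Lemma 5.2 now and Lemma 5.3 in Section 6.

### 5.1 Proof of Lemma 5.2

Give each insertion $e$ at a node $x$ a *deadline*, determined by the state just before $e$:
$$D(e)=\begin{cases}2\ell(x)&\text{if $x$ is free},\\ 2\ell(x)+1&\text{if $x$ is blocked},\\ 2h(x)+2&\text{if $x$ is occupied}.\end{cases}$$
All deadlines are at most $2H+2$, and deletions cause no waiting. So it suffices to show $R(e)\le D(e)$ for insertions. We first check that the following hold at all times.

- **(D1)** If $v$ is free, then $h(v)\ge1$. Past insertions at $v$ have deadline at most $2h(v)$, and past insertions at its neighbors have deadline at most $2h(v)-1$.
- **(D2)** If $u$ is occupied, past insertions at $u$ have deadline at most $2h(u)+2$, and past insertions at its neighbors have deadline at most $2h(u)+1$. The insertion that made $u$ occupied, if any, has deadline $2h(u)$.

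In (D1), the bound $h(v)\ge1$ follows from the initial values and (H2). Let $e$ be a past insertion at $x$, and let $h'$ be the height of $v$ just before $e$. If $v$ was not free then, (H2) gives $h(v)\ge h'+1$. There are three cases.

- $x=v$. If $v$ was vacant, then $D(e)\le2h'$ by (2). Otherwise $D(e)=2h'+2\le2h(v)$.
- $x$ is a neighbor and both nodes were vacant. Then $D(e)\le2\ell(x)+1$, while (H1) made $h(v)\ge\ell(x)+1$.
- $x$ is a neighbor and one of the two was occupied, so $v$ was not free. If $x$ was occupied, then $D(e)=2h(x)+2\le2h'$. If $v$ was occupied, then $D(e)=2\ell(x)+1\le2h'+1$. Either way $D(e)\le2h(v)-1$.

For (D2), insertions from before $u$ became occupied are covered by (D1). Since then, $h(u)$ has been constant and every neighbor has been blocked with level at most $h(u)$.

We now prove $R(e)\le D(e)$ by induction in the order of time. If the node of $e$ is free, use Proposition 4.2(1) and (D1). If it is occupied, use Proposition 4.2(1) and (D2). If it is blocked, use Proposition 4.2(2) and (D2) for an occupied neighbor of minimum height. ∎

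## 6 The Potential Function

The *rivals* of a vacant node are the neighbors at which an insertion would change its status or level. They are of two kinds.

**Definition 6.1 (rivals).** Two adjacent nodes are *mutual rivals* if both are free, or if one is free and the other is blocked with a strictly larger level. Let $\Gamma^\circ(x)$ be the set of mutual rivals of $x$. If $x$ is free, let $\Gamma^=(x)$ be the set of its blocked neighbors of level exactly $\ell(x)$. If $x$ is blocked, let $\Gamma^=(x)=\emptyset$. Put $\Gamma(x)=\Gamma^\circ(x)\cup\Gamma^=(x)$.

Let $K=\kappa/p$. For a vacant node $x$ define
$$w(x)=\begin{cases}z^{\ell(x)}&\text{if $x$ is free},\\ z^{\ell(x)+1}&\text{if $x$ is blocked},\end{cases}\qquad \varphi(x)=w(x)\Big(1+\frac{|\Gamma(x)|}{K}\Big)^{\theta},$$
and let $\varphi(x)=0$ for occupied $x$. Since $\Delta/K\le C$, we have $w(x)\le\varphi(x)\le(1+C)^\theta w(x)$ for vacant $x$. The two potentials are
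$$\Phi=\sum_{x\in V}\varphi(x),\qquad\Psi=\sum_{x\in V}z^{h(x)} .$$

A superscript $x$ on a quantity denotes its value after an insertion at $x$. The main estimate has no dependence on the degree.

**Lemma 6.1.** *In every state, $\sum_{x\in V}(\Phi^x-\Phi)\le K\Phi$.*

We prove it in Section 6.2.

### 6.1 Proof of Lemma 5.3

Let $\mathcal L$ be the generator of the Markov process $(Y,h)$.

*Insertions* occur at rate $p$ at each node. By Lemma 6.1 they contribute at most $\kappa\Phi$ to $\mathcal L\Phi$. An insertion at a vacant $x$ increases $\Psi$ by at most $\Delta z^{\ell(x)+1}\le2\Delta\varphi(x)$. So they contribute at most $2C\Phi$ to $\mathcal L\Psi$.

*Deletions* occur at rate $1-p$ at each node. Say that an occupied node $u$ *resets* $y$ if deleting $u$ changes the status or level of $y$. This requires that $y=u$, or that $u$ is the unique occupied neighbor of $y$ of minimum height. Hence each node is reset by at most one $u$. We sum over $u$ as follows.

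- After $y$ is reset, $w(y)\le z^{h(y)+1}$ in terms of the old height, by (2) and (H2). The new values of $\varphi$ at reset nodes therefore total at most $2(1+C)^\theta\Psi$.
- A vacant node $x$ that is not reset can gain only reset nodes as rivals. By concavity, gaining $j$ rivals increases $\varphi(x)$ by at most $j\varphi(x)/K$. These increases total at most $(\Delta/K)\Phi$.
- Only reset nodes change height. So the increases of $\Psi$ total at most $(z-1)\Psi\le\Psi$.

Since $(1-p)\Delta/K=\sigma^2/\kappa\le\kappa$, we obtain
$$\mathcal L\Phi\le2\kappa\Phi+2(1-p)(1+C)^\theta\Psi,\qquad \mathcal L\Psi\le2C\Phi+\Psi .$$
Let $F=\Psi+(C/\kappa)\Phi$. Using $C(1-p)(1+C)^\theta=\sigma^2(1+C)^\theta\le\kappa^2$,
$$\mathcal LF\le4C\Phi+(1+2\kappa)\Psi\le4\kappa F .$$

Updates arrive at total rate $n$, and each raises the largest height by at most $1$. Thus $\sup_{t\le T}F_t$ is integrable, and Dynkin's formula with Gronwall's inequality gives $\mathbb E[F_T]\le\mathrm e^{4\kappa T}F_0$. We may assume $\Delta<n$, since lowering $\Delta$ only lowers $\kappa$. Then $F_0\le2n(1+C(1+C))\le2n^3$. As $z^H\le F_T$, the lemma follows. ∎

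### 6.2 Analysis of the insertions

An insertion at an occupied node changes nothing, so all nodes in this subsection are vacant. An insertion at $x$ affects a node $y$ as follows.

- **(R1)** Let $y\in\Gamma^\circ(x)$. If $x$ is free, then $y$ ends up blocked with level $\ell(x)$, so $w^x(y)=z\,w(x)$. If $x$ is blocked, then $y$ stays free and gets level $\ell(x)+1$, so $w^x(y)=w(x)$.
- **(R2)** Let $x\in\Gamma^=(y)$. Then $y$ stays free and its level rises by $1$. So $w^x(y)=z\,w(y)$ and $\Gamma^x(y)=\Gamma^\circ(y)$.
- **(R3)** Let $x\notin\Gamma(y)$. Unless $y=x$ becomes occupied, $y$ keeps its status and level, and $\Gamma^x(y)\subseteq\Gamma(y)$.

To see the inclusion in (R3), note that an insertion frees no node. It does not lower the level of a node that stays free, or raise the level of a node that was already blocked. Finally, a newly blocked neighbor of a free node $y$ was free before, and so was already a rival of $y$.

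The next claim is the cancellation described in Section 3.

**Claim 6.2.** *Let $y\in\Gamma^\circ(x)$ and $u\in\Gamma^x(y)\setminus\Gamma(x)$. Then $u\ne x$ and $y\notin\Gamma^u(x)$.*

*Proof of Lemma 6.1.* Write $\sum_x(\Phi^x-\Phi)=\sum_{x,y}(\varphi^x(y)-\varphi(y))$. Mutual rivalry is symmetric, so in the sum over mutual rivals we may replace $\varphi(y)$ by $\varphi(x)$. The total is then $\sum_xB(x)$, where
$$B(x)=\sum_{y\in\Gamma^\circ(x)}\big(\varphi^x(y)-\varphi(x)\big)+\sum_{u\in\Gamma^=(x)}\big(\varphi^u(x)-\varphi(x)\big)+\sum_{u\notin\Gamma(x)}\big(\varphi^u(x)-\varphi(x)\big).$$
We show that $B(x)\le K\varphi(x)$. Put
$$k=|\Gamma^\circ(x)|,\qquad d=K+|\Gamma(x)|,\qquad m_y=|\Gamma^x(y)\setminus\Gamma(x)|\quad\text{for }y\in\Gamma^\circ(x).$$
Losing $j$ rivals multiplies $\varphi(x)$ by $(1-j/d)^\theta\le1-\theta j/d$. By Claim 6.2, each $y\in\Gamma^\circ(x)$ is lost for at least $m_y$ choices of $u\notin\Gamma(x)$. By (R3), the third sum is therefore at most
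$$-\varphi(x)\sum_{y\in\Gamma^\circ(x)}\frac{\theta m_y}{d}.\tag{3}$$

*Case 1: $x$ is blocked.* The second sum is empty. We have $K+|\Gamma^x(y)|\le d+m_y$, so (R1) gives
$$\varphi^x(y)/\varphi(x)\le(1+m_y/d)^\theta\le1+\theta m_y/d .$$
Together with (3), this gives $B(x)\le0$.

*Case 2: $x$ is free.* After the insertion, each $y\in\Gamma^\circ(x)$ is blocked. Its rivals are then free, and hence not adjacent to $x$. So $|\Gamma^x(y)|=m_y$. Let $\xi_y=(K+m_y)/d$ and $\eta=(K+k)/d\le1$. By (R1), (R2) and (3),
$$\frac{B(x)}{\varphi(x)}\le\sum_{y\in\Gamma^\circ(x)}\Big(z\xi_y^\theta-1-\theta\xi_y+\frac{\theta K}d\Big)+|\Gamma^=(x)|\,(z\eta^\theta-1).$$
Since $\theta\le\frac12$, we have $z^{1/(1-\theta)}\le(4/3)^{2\theta}\le1+2\theta/3$. The weighted AM–GM inequality then gives, for all $\xi\ge0$,
$$z\xi^\theta\le\theta\xi+(1-\theta)z^{1/(1-\theta)}\le\theta\xi+1-\theta/3 .$$
Also $z\eta^\theta=(4\eta/3)^\theta\le1+\theta(4\eta/3-1)\le1+\theta\eta/3$. As $k$ and $|\Gamma^=(x)|$ are at most $d$,
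$$\frac{B(x)}{\varphi(x)}\le-\frac{\theta k}3+\theta K+\frac{\theta(K+k)}3=\frac{4\theta K}3\le K .\qquad∎$$

*Proof of Claim 6.2.* Suppose $x$ is free. After its insertion, $y$ is blocked with level $\ell(x)$. So $u$ is a free neighbor of $y$, distinct from $x$ and not adjacent to it, with $\ell(u)<\ell(x)$. An insertion at $u$ instead would leave $y$ blocked with level at most $\ell(u)<\ell(x)$. Thus $y\notin\Gamma^u(x)$.

Suppose $x$ is blocked. After its insertion, $y$ is free with level $\ell(x)+1$. So $u$ is either free, or blocked with $\ell(u)>\ell(x)$, and in particular $u\ne x$. An insertion at $u$ would block $y$ in the first case, and raise its level above $\ell(x)$ in the second. Either way $y\notin\Gamma^u(x)$. ∎

This completes the proof of Theorem 1.1.

## 7 Lower Bounds

Rescale time so that each node has deletions at rate $1$ and insertions at rate $\lambda$. The horizon becomes $s=T/(1+\lambda)$, and $\sigma T=s\sqrt{\lambda\Delta}$. By (1), taking $c$ small makes $\Delta$, $\lambda\Delta$ and $\sqrt{\Delta/\lambda}/\ln\Delta$ as large as we need.

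For a function $Z$ of the state of a Markov jump process, let $Z^\uparrow$ be the sum, over the transitions that increase $Z$, of the rate times the size of the jump. Define $Z^\downarrow$ likewise for decreases. We use a standard drift estimate in the style of Hajek [7].

**Lemma 7.1.** *Suppose the total jump rate is at most $\Lambda$ and all jumps of $Z$ have size at most $4$. Let $\mathcal G$ be a set of states, let $\beta>0$, and suppose that*
$$Z^\downarrow\ge\max\{\tfrac32Z^\uparrow,\beta\}\quad\text{in every state of $\mathcal G$ with }Z\ge a .$$
*Fix $t\le s$ and $b,\gamma>0$. Except with probability $2(1+\Lambda s)\mathrm e^{-\gamma/50}$, the following holds. If the process stays in $\mathcal G$ during $[t,s]$ and $Z_t\le a+b$, then $Z\le a+\gamma$ throughout $[t+10(b+\gamma)/\beta,\,s]$. If moreover $Z_t<a$, this bound holds throughout $[t,s]$.*

*Proof.* Let $\alpha=1/50$. In the states of $\mathcal G$ with $Z\ge a$, the generator satisfies
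$$\mathcal L\,\mathrm e^{\alpha Z}\le\alpha\big(\mathrm e^{4\alpha}Z^\uparrow-\mathrm e^{-4\alpha}Z^\downarrow\big)\mathrm e^{\alpha Z}\le-\tfrac{\alpha\beta}{10}\,\mathrm e^{\alpha Z}.$$
So $\exp(\alpha Z_r+\alpha\beta r/10)$ is a supermartingale in $r$ until these states are left. Starting from $Z_t\le a+b$, the process remains in them for time $10(b+\gamma)/\beta$ with probability at most $\mathrm e^{-\alpha\gamma}$.

Each upcrossing of $a$ lands below $a+4$. By optional stopping, $Z$ then exceeds $a+\gamma$ before these states are left with probability at most $\mathrm e^{-\alpha(\gamma-4)}\le2\mathrm e^{-\alpha\gamma}$. The expected number of upcrossings is at most $\Lambda s$. ∎

### 7.1 Proof of Theorem 1.2

Set
$$A=10^5,\qquad Q=\Big\lfloor\frac{\sqrt{\Delta/\lambda}}{5A}\Big\rfloor,\qquad\nu=\lambda A^2Q^2,\qquad N=\lfloor\nu\rfloor,\qquad\tau=\frac{A^4Q}{\nu},\qquad L=\Big\lfloor\frac s{2\tau}\Big\rfloor .$$
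For small $c$ we have $Q\ge1000\ln\Delta$, $\Delta/30\le\nu\le\Delta/25$, $N\ge0.95\nu$ and $s\le1/(2A)$. Moreover $\sqrt{\lambda\Delta}/(6A^3)\le1/\tau\le\Delta$. It suffices to prove that $L-3$ rounds are necessary, and we may assume $L\ge4$.

**The graph.** There are $L$ *layers* of $N$ *units* each. A unit has three *resources*: a core and two slots. Each node of $G$ is assigned a set of resources, and two nodes are adjacent when their sets intersect. The nodes are:

- for each unit, one *lid*, which uses all three resources;
- for each core, $AQ$ *guards*, which use only that core;
- for each slot, $Q$ *plugs*, which use only that slot;
- for each slot of layer $j<L$ and each unit of layer $j+1$, one *link*, which uses that slot and all three resources of that unit.

Initially, exactly the lids are occupied. A node uses at most four resources, so its degree is at most $4(AQ+3N)\le\Delta$. There are at most $L\Delta^2\le\Delta^3$ nodes.

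A resource is *uncovered* if no occupied node uses it. A unit is *bare* if all its resources are uncovered. In layer $j$, let

- $I_j$ be the number of bare units;
- $J_j$ be the number of uncovered slots in units that are not bare;
- $P_j=2I_j+J_j$ be the number of all uncovered slots.

These quantities are $0$ for layers that do not exist. Call layer $j$ *high* if $P_j\ge A^2Q/20$, and *low* if $I_j\le41Q$ and $J_j\le825AQ$. A low layer is not high.

We will show that each layer takes the opposite value to the one before it. Informally, each deleted lid supplies two slots, while covering a unit of the next layer consumes only one. This threshold mechanism resembles molecular titration [2].

**Rates.** Each unit can be made bare, and each slot uncovered, by at most one deletion. Counting the available guards, plugs and links gives
$$I_j^\uparrow\le\nu,\quad P_j^\uparrow\le2\nu,\quad I_j^\downarrow\ge\lambda(AQ+P_{j-1})I_j,\quad P_j^\downarrow\ge\lambda QP_j,\quad J_j^\downarrow\ge\lambda QJ_j.\tag{4}$$

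We apply Lemma 7.1 at most $4L$ times, always with $\gamma=Q$, $b=5A^2Q$, $\beta=\nu/A$ and $\Lambda=2\Delta^4$. The set $\mathcal G$ consists of the states satisfying the conditions assumed at that step. The delay $10(b+\gamma)/\beta$ is at most $\tau$. Since $\mathrm e^{-Q/50}\le\Delta^{-20}$, the exceptional events have total probability below $0.05$, and we exclude them.

Call a state *regular* if, in every layer $j$, at least $(1-1/A)N$ lids are occupied, $I_j\le3AQ$ and $P_j\le5A^2Q$. Each lid has a deletion in $[0,s]$ with probability at most $1/(2A)$. By a Chernoff bound, the first condition holds throughout $[0,s]$ with probability at least $0.95$. The other two follow from (4) and Lemma 7.1 with $a=2AQ$ and $a=4A^2Q$, as both quantities start at $0$. So we may assume that the state is regular throughout.

The quantity $J_j$ increases only when a guard, plug or outgoing link is placed on a bare unit, or when a plug or outgoing link is deleted. In a regular state, at most $2N/A$ plugs and outgoing links of layer $j$ are occupied. Hence in a regular state with $I_j\le41Q$,
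$$J_j^\uparrow\le2\lambda I_j(AQ+Q+I_{j+1})+2N/A\le412\,\nu/A .\tag{5}$$

**Claim 7.2.** *If layer $j-1$ is high throughout $[t,s]$, then layer $j$ is low throughout $[t+2\tau,s]$.*

**Claim 7.3.** *If layer $j-1$ is low throughout $[t,s]$, or does not exist, then layer $j$ is high throughout $[t+\tau,s]$.*

Apply the claims in turn at the fixed times $t=2(j-1)\tau$. With probability at least $0.9$, the odd layers are high and the even layers are low at time $s$.

Let $G'$ be obtained from $G$ by isolating every node that uses a resource of layer 1. The remaining nodes form the same construction on layers $2,\dots,L$, so the parities are reversed. The probabilities that layer $L$ is high at time $s$ in $G$ and in $G'$ thus differ by at least $0.8$.

This event depends only on the set $U$ of nodes that use layer $L$. Each node uses at most two consecutive layers, so every endpoint of a removed edge is at distance at least $L-3$ from $U$. We conclude by locality, as in the sampling lower bounds of [5]. An algorithm with at most $L-4$ rounds has the same output distribution on $U$ in both graphs, and this distribution cannot be within $1/3$ of both targets. This proves the theorem, given the claims.

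*Proof of Claim 7.2.* When $I_j\ge40Q$, (4) gives
$$I_j^\downarrow\ge\lambda\cdot\frac{A^2Q}{20}\cdot40Q=2\nu .$$
So $I_j\le41Q$ from time $t+\tau$ on, and (5) applies from then on. When $J_j\ge824AQ$, we have $J_j^\downarrow\ge824\nu/A$. So $J_j\le825AQ$ from time $t+2\tau$ on. ∎

*Proof of Claim 7.3.* Let $Z=P_j-2J_{j-1}-I_{j+1}$. Its jumps have size at most $4$, and under our assumptions
$$P_j-1653AQ\le Z\le P_j .$$
Deleting a lid of layer $j$ increases $Z$ by $2$, so $Z^\uparrow\ge2(1-1/A)N\ge1.8\nu$.

We now list the ways in which $Z$ can decrease.

- Guards of layer $j$ and links from layer $j$ to layer $j+1$ never change $Z$.
- Placing a lid or a plug in layer $j$ lowers $Z$ by $2$ or $1$, respectively.
- A link from layer $j-1$ to layer $j$ lowers $Z$ only when it is placed on a slot of a bare unit of layer $j-1$. Then $J_{j-1}$ rises by $1$ and $Z$ falls by $4$.
- All other nodes lower $Z$ only by raising $J_{j-1}$ or $I_{j+1}$.

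When $Z\le A^2Q/15$, we have $P_j\le A^2Q/10$. Then (4) and (5) give
$$Z^\downarrow\le2\lambda I_j+\lambda QP_j+4J_{j-1}^\uparrow+I_{j+1}^\uparrow\le\Big(\frac6A+\frac1{10}+\frac{1648}A+1\Big)\nu\le1.2\,\nu .$$
Apply Lemma 7.1 to $-Z$ with $a=-A^2Q/15$. From time $t+\tau$ on, $P_j\ge Z\ge A^2Q/15-Q\ge A^2Q/20$. ∎

### 7.2 Proof of Theorem 1.3

Now let $N=\lfloor\Delta/2\rfloor$ and $q=\sqrt{N/\lambda}$. For small $c$, the number $q$ is large and at most $N/1000$. A state is a matching of $K_N$. Let $M$ be its number of unmatched vertices, and start with $|M-q|\le1$.

Give each insertion a *rank* as follows.

- At a free edge, the rank is one more than the largest rank of an earlier insertion at an adjacent edge, or $0$ if there is none.
- At an edge with exactly one occupied neighbor, made occupied by an insertion $e'$, the rank is one more than that of $e'$.
- In all other cases the rank is $0$.

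In the first two cases, Algorithm 2 must wait for the outcomes of the insertions mentioned. So with unit delays, the running time is at least the largest rank.

Let $D_k$ count the occupied edges created by an insertion of rank at least $k$. Call a vertex *$k$-late* if some edge containing it has had an insertion of rank at least $k$. Let $W_k$ count the unmatched vertices that are not $k$-late.

We apply Lemma 7.1 to the chain with its ranks, using $\gamma=q/8$, $b=9q$ and $\beta=N/20$. The delay is at most $\tau'=2000/\sqrt{\lambda N}$.

1. We have $M^\uparrow=N-M$ and $M^\downarrow=\lambda M(M-1)$. Apply the lemma to $M$ with $a=3q/2$ and to $-M$ with $a=-3q/4$. This gives $q/2\le M\le2q$ throughout.
2. Then $D_0^\uparrow\ge N/20$ and $D_0^\downarrow=D_0$. The lemma for $-D_0$ with $a=-9q$ gives $D_0\ge8q$ from time $\tau'$ on.
3. Suppose $D_k\ge8q$ on $[t,s]$. An insertion between an unmatched vertex and an endpoint of one of these edges has rank at least $k+1$. So $W_{k+1}^\downarrow\ge16\lambda qW_{k+1}$, while $W_{k+1}^\uparrow\le N$. The lemma with $a=q/8$ gives $W_{k+1}\le q/4$ from time $t+\tau'$ on.
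4. From then on, at least $q/4$ unmatched vertices are $(k+1)$-late. Each lies on at least $q/2-2$ free edges other than an edge that made it late. An insertion at any of these has rank at least $k+2$. So $D_{k+2}^\uparrow\ge\lambda q^2/20=N/20$, and as in step 2, $D_{k+2}\ge8q$ from time $t+2\tau'$ on.

By induction, some rank is at least $s/\tau'-3\ge c\sigma T-3$. The lemma is used at most $\Delta T+2$ times, and each use fails with probability at most $2(1+\Delta^2T)\mathrm e^{-q/400}$. By (1) and the bound on $T$, the total is below $0.1$ for small $c$. ∎
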